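# The worst-case approximation exponent of neural networks in metric spaces of finite dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural networks; Metric space; Order of approximation; Exact interpolation; Depth separation

**Abstract.** We study how fast feed-forward neural networks (FNNs) with one hidden layer approximate Lipschitz functions on a compact metric space, when each neuron receives the distance to one point of the space. Suppose that the space can be covered by $O(r^{-s})$ sets of diameter $r$, where $s\ge 1$. Firstly, for every bounded sigmoidal activation function, we construct FNNs with $n$ neurons and uniform error $O(n^{-c/(s2^s)})$. Secondly, for every $s\ge 9$, we construct such a space and one Lipschitz function for which the error is at least $\frac1{64}n^{-C/(s2^s)}$, for all weights and all locally bounded activation functions. Here $c$ and $C$ are absolute constants, so the worst-case exponent has the exact order $1/(s2^s)$. A lower bound with exponent $C/(s2^{s/2})$ holds on a geodesic space. In contrast, two hidden layers with a continuous nondecreasing sigmoidal function always give the error $O(n^{-1/s})$.

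## 1. Introduction

Let $(X,d)$ be a compact metric space of diameter at most $1$. An FNN with one hidden layer of $n$ neurons on $X$ is a function

$$N(x)=\sum_{j=1}^n c_j\,\sigma\big(a_jd(\xi_j,x)+b_j\big),\qquad a_j,b_j,c_j\in\mathbb R,\quad \xi_j\in X. \tag{1}$$

We call the points $\xi_j$ its anchors. The activation function $\sigma$ is sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. We write $B(x,r)$ for a closed ball, $\|\cdot\|$ for the supremum norm, and $\mathrm{Lip}(X)$ for the real functions with Lipschitz constant at most $1$. Put

$$E_n(X):=\sup_{f\in \mathrm{Lip}(X)}\ \inf_N\|f-N\|,$$

where $N$ runs over the FNNs (1). We say that $X$ has dimension at most $s$ if, for some $A\ge1$,

$$X\text{ is covered by at most }Ar^{-s}\text{ sets of diameter at most }r,\quad\text{for all }0<r\le1. \tag{2}$$

The worst-case exponent $\gamma(s)$ is the supremum of all $\gamma$ such that $E_n(X)=O(n^{-\gamma})$ for every $X$ of dimension at most $s$.

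Interpolation and approximation by FNNs in Euclidean space have been studied at length; see [1–4], and [5,6] for radial networks. There the error for Lipschitz functions on an $s$-dimensional ball decays with an exponent of order $1/s$. Cao, Lin and Xu [7] brought the interpolation problem to metric spaces. They constructed exact and approximate interpolation FNNs with a single anchor, whose distances to the nodes are distinct. Their results concern the samples and do not bound the error against a target function on the rest of the space. Mhaskar [8] obtained rates on metric measure spaces for targets that have an integral representation in terms of the neurons. Ismailov [9] proved density theorems for networks on non-Euclidean spaces.

For continuous sigmoidal $\sigma$, density of the FNNs (1) is dual to a classical question: is a measure determined by its values on balls? Davies [10] found a compact space where the answer is negative. It is positive in doubling spaces and in separable Banach spaces; see [11,12] and the recent account [13]. These results are qualitative. To our knowledge, the number of neurons needed on a general space of finite dimension has not been determined.

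It turns out that the Euclidean rate fails by a factor exponential in $s$, and this factor occurs in the exponent. For every bounded sigmoidal $\sigma$ we prove that

$$\frac{c}{s\,2^s}\le\gamma(s)\le\frac{C}{s\,2^s},\qquad s\ge9, \tag{3}$$

with absolute constants $c,C>0$. Thus, as $\varepsilon\to0$, accuracy $\varepsilon$ costs $\varepsilon^{-\Theta(s2^s)}$ neurons in the worst case. With a second hidden layer and a continuous nondecreasing sigmoidal function, $O(\varepsilon^{-s})$ neurons suffice. The cost of one hidden layer is therefore doubly exponential in the dimension. This may be compared with the singly exponential lower bound of Eldan and Shamir [14] for ridge networks in Euclidean space.

The order in (3) has a simple explanation. Balls of one radius may have to overlap about $2^s$ times, so one scale removes only a fraction $2^{-s}$ of the error. With $n$ neurons, about $(\log n)/s$ scales are available.

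Section 2 proves the first inequality in (3), and shows that the FNN can also interpolate given samples exactly. Section 3 proves the second inequality. In Section 4 we show that the doubly exponential cost persists in geodesic spaces. Section 5 treats two hidden layers.

## 2. Approximation and exact interpolation with sigmoidal activation function

Throughout this section $X$ satisfies (2). Until Theorem 1 we assume that $s$ is an integer and $s\ge40$. Put

$$r_k:=\Big(2+\frac2s\Big)^{-k/2},\qquad \bar r_k:=\Big(1+\frac1s\Big)r_k,\qquad D:=\Big(2+\frac2s\Big)^s.$$

Then $2^s\le D\le e2^s$, and

$$r_k^{-s}=D^{k/2},\qquad 2\bar r_k=r_{k-2},\qquad \bar r_k+\bar r_i\le r_{k-1}\quad(i\ge k+4). \tag{4}$$

Let $\phi_k(t)$ be $1$ for $t\le r_k$, be $0$ for $t\ge(1+\frac1{2s})r_k$, and be linear in between. Its Lipschitz constant is $2s/r_k$.

We call finite positive Borel measures $\lambda_1,\dots,\lambda_I$ on $X$ *admissible* if

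$$\sum_{k\in J}\lambda_k\big(B(y,\bar r_k)\big)\le1 \tag{5}$$

for every $y\in X$ and every set $J$ of at most $s$ consecutive indices. For such measures define

$$T_kh(x):=\int h(\xi)\,\phi_k(d(\xi,x))\,d\lambda_k(\xi),\qquad \psi_k:=T_k1.$$

In particular $0\le\psi_k\le1$.

The first proposition shows that, in spite of (5), every point can be covered at an average rate of order $1/D$ per scale. Its proof telescopes ratios of volumes of balls, a device familiar from random partitions of metric spaces [15].

**Proposition 1.** *For every $I\ge1$ there are admissible measures such that*

$$\sum_{k=1}^I\psi_k(x)>\frac{I}{40D}-\ln(2A)-1,\qquad x\in X. \tag{6}$$

**Proof.** Write $\Lambda:=I/(40D)-\ln(2A)$. We first fix a Borel probability measure $m$ and find admissible measures with $\int\sum_k\psi_k\,dm\ge\Lambda$.

Let $V_k(\xi):=m(B(\xi,r_k))$. These Borel functions are positive $m$-almost everywhere, and $V_{-1}=V_0=1$. Define

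$$d\nu_k:=\frac{dm}{\max\{V_{k-2},\sqrt D\,V_{k-1}\}},\qquad 1\le k\le I.$$

If $\xi\in B(y,\bar r_k)$, then $B(y,\bar r_k)\subset B(\xi,r_{k-2})$ by (4). This gives the first of the following estimates, and Fubini's theorem gives the second:

$$\nu_k(B(y,\bar r_k))\le1,\qquad \int\nu_k(B(x,r_{k-1}))\,dm(x)=\int V_{k-1}\,d\nu_k\le D^{-1/2}. \tag{7}$$

In particular, $\nu_k$ is finite by compactness. Put

$$Z_i:=\bigcup_{\substack{i-s<k<i\\ k\ge1}}\big\{x:\nu_k(B(x,r_{k-1}))>1/s\big\},\qquad \lambda_i:=\tfrac15\,\nu_i|_{X\setminus Z_i}.$$

By (7) and Markov's inequality, $m(Z_i)\le s^2D^{-1/2}$.

To check (5), let $i$ be the largest index in $J$ with $\lambda_i(B(y,\bar r_i))>0$; if there is none, (5) is trivial. Choose $\xi\in B(y,\bar r_i)\setminus Z_i$. For $k\in J$ with $k\le i-4$, (4) gives $B(y,\bar r_k)\subset B(\xi,r_{k-1})$, so that $\nu_k(B(y,\bar r_k))\le1/s$. For the at most four remaining indices we use (7). The sum in (5) is therefore at most $(1+4)/5=1$.

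Next we estimate the functions

$$u_k:=\frac{DV_k}{\max\{V_{k-2},\sqrt D\,V_{k-1}\}}\le D.$$

By (2) and (4), $X$ has a partition into at most $AD^{I/2}$ Borel sets of diameter at most $r_I$. Hence the set

$$E:=\{\xi:D^{I/2}V_I(\xi)\ge1/(2A)\}$$

has $m(E)\ge1/2$. Fix $\xi\in E$. Let $k'\in\{k-2,k-1\}$ be the index of a term attaining the maximum in the definition of $u_k(\xi)$. In both cases

$$u_k(\xi)=D^{(k-k')/2}\,V_k(\xi)/V_{k'}(\xi),$$

and $k'=0$ when $k=1$. The chain $I,I',I'',\dots$ thus ends at $0$ and has at least $I/2$ positive members. The product of $u_k(\xi)$ over these members is $D^{I/2}V_I(\xi)\ge1/(2A)$.

Since $t\ge1+\ln t$ and $u_k\le D$, we have

$$u_k\mathbf 1_{X\setminus Z_k}\ge1+\ln u_k-(1+\ln D)\mathbf 1_{Z_k}.$$

Summing along the chain gives, on $E$,

$$\sum_{k=1}^Iu_k\mathbf 1_{X\setminus Z_k}\ge\frac I2-\ln(2A)-(1+\ln D)\sum_{k=1}^I\mathbf 1_{Z_k}.$$

For $s\ge40$ we have $(1+\ln D)s^2D^{-1/2}\le(s+2)s^22^{-s/2}\le1/8$. Therefore

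$$\int\sum_k\psi_k\,dm\ge\sum_k\int V_k\,d\lambda_k=\frac1{5D}\sum_k\int_{X\setminus Z_k}u_k\,dm\ge\frac1{5D}\Big(\frac I4-\ln(2A)-\frac I8\Big)\ge\Lambda.$$

Finally, the functions $\sum_k\psi_k$ arising from admissible measures form a convex subset of $C(X)$. Suppose that it misses the open convex set $\{h:\min h>\Lambda-1\}$. The Hahn–Banach theorem then gives a nonzero separating measure. It is bounded below on the latter set, so it is positive. After normalization it is a probability measure $m$ with $\int\sum_k\psi_k\,dm\le\Lambda-1$ for all admissible measures. This contradicts what we have just proved. □

We now correct the residual scale by scale, as in multilevel schemes for scattered data [16]. Let $\tau:=1/20$, and define

$$f_0:=f,\qquad f_k:=f_{k-1}-\tau T_kf_{k-1},\qquad W_k:=\exp\Big(-\frac\tau2\sum_{l=1}^k\psi_l\Big).$$

**Proposition 2.** *If the measures are admissible, $f\in\mathrm{Lip}(X)$ and $\|f\|\le1$, then $|f_k|\le8W_k$ on $X$ for $0\le k\le I$.*

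**Proof.** Suppose that $d(x,\xi)\le2\bar r_k$, and for $1\le l<k$ put

$$\Delta_l:=\int\big|\phi_l(d(\zeta,x))-\phi_l(d(\zeta,\xi))\big|\,d\lambda_l(\zeta).$$

The integrand vanishes outside $B(x,\bar r_l)\cup B(\xi,\bar r_l)$ and is at most $\min\{1,4s\bar r_k/r_l\}$. If $k-l>s$, then (5) and $s\le2^{s/4}$ give

$$\Delta_l\le9s\,2^{-(k-l)/2}\le9\cdot2^{-(k-l)/4}.$$

For the other indices we apply (5) to the whole sum. Thus

$$\sum_{k-s\le l<k}\Delta_l\le2,\qquad \sum_{l<k-s}2^{(k-l)/8}\Delta_l\le9\sum_{i>40}2^{-i/8}\le4. \tag{8}$$

Since $|\psi_l(x)-\psi_l(\xi)|\le\Delta_l$, it follows that

$$W_{k-1}(\xi)\le e^{3\tau}W_{k-1}(x)\qquad\text{whenever }d(x,\xi)\le2\bar r_k. \tag{9}$$

We argue by induction, the case $k=0$ being clear. Let $d(x,\xi)\le\bar r_k$ and $l<k$. Only points $\zeta\in B(x,2\bar r_l)$ contribute to $T_lf_{l-1}(x)-T_lf_{l-1}(\xi)$. By the induction hypothesis and (9), this difference has modulus at most $8e^{3\tau}W_{l-1}(x)\Delta_l$.

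By (5), the ratio $W_{l-1}(x)/W_{k-1}(x)$ is at most $e^{\tau/2}$ if $l\ge k-s$. For every $l$ it is at most $e^{\tau(k-l)/2}\le2^{(k-l)/8}$. Also $\bar r_k\le2^{-(k-1)/2}\le W_{k-1}(x)$. From $f_{k-1}=f-\tau\sum_{l<k}T_lf_{l-1}$ and (8), we obtain

$$|f_{k-1}(x)-f_{k-1}(\xi)|\le\bar r_k+8\tau e^{3\tau}(2e^{\tau/2}+4)W_{k-1}(x)\le4W_{k-1}(x).$$

Now

$$f_k(x)=(1-\tau\psi_k(x))f_{k-1}(x)+\tau\int\big(f_{k-1}(x)-f_{k-1}(\xi)\big)\phi_k(d(\xi,x))\,d\lambda_k(\xi).$$

Hence $|f_k|\le8(1-\tau\psi_k/2)W_{k-1}\le8W_k$. □

These two propositions give the main result of this section.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $X$ satisfy (2) with $s\ge1$, and let $\sigma$ be a bounded sigmoidal function. For every $n\ge1$ and $f\in\mathrm{Lip}(X)$ there is an FNN (1) such that*

$$\|f-N\|\le C_0\,n^{-c/(s2^s)}, \tag{10}$$

*where $C_0$ depends only on $A$, $s$ and $\|\sigma\|$. The parameters $a_j,b_j,\xi_j$ do not depend on $f$, and the $c_j$ depend linearly on $f$.*

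*Moreover, given $p$ distinct nodes in $X$, there is an FNN with $n+p$ neurons that interpolates $f$ exactly at these nodes and satisfies (10) with $(2+\|\sigma\|)C_0$ in place of $C_0$.*

**Proof.** Replacing $s$ by $\max\{40,\lceil s\rceil\}$ changes $s2^s$ by a bounded factor, so the preceding propositions apply. One neuron with $a_j=0$ represents any constant. After subtracting the value of $f$ at a fixed point, we may assume $\|f\|\le1$. Below, $C_1,C_2,C_3$ depend only on $A,s,\|\sigma\|$.

Take the measures of Proposition 1. Proposition 2 gives $\|f_k\|\le8$ and

$$\Big\|f-\tau\sum_{k=1}^IT_kf_{k-1}\Big\|=\|f_I\|\le C_1e^{-I/(1600D)}. \tag{11}$$

It remains to replace the sum by an FNN.

Partition $X$ into at most $A(2s)^sD^I$ Borel sets of diameter at most $r_I^2/(2s)$. Choose a point in each set, and let $\xi^*$ denote the chosen point of the set containing $\xi$. Then

$$|\phi_k(d(\xi,x))-\phi_k(d(\xi^*,x))|\le r_I\,\mathbf 1_{B(x,\bar r_k)}(\xi).$$

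Divide $[r_k,(1+\frac1{2s})r_k]$ into $P:=\lceil1/r_I\rceil$ equal intervals with midpoints $t_1,\dots,t_P$, and put

$$\tilde\phi_k(t):=\frac1P\sum_{i=1}^P\sigma(a(t_i-t)).$$

For any $\varepsilon>0$ and sufficiently large $a$, we have $|\tilde\phi_k-\phi_k|\le\varepsilon+(1+\|\sigma\|)/P$ on that interval, and $|\tilde\phi_k-\phi_k|\le\varepsilon$ outside it. Consequently

$$|\phi_k(d(\xi,x))-\tilde\phi_k(d(\xi^*,x))|\le\varepsilon+(2+\|\sigma\|)\,r_I\,\mathbf 1_{B(x,\bar r_k)}(\xi).$$

Choose $\varepsilon$ with $\varepsilon\lambda_k(X)\le r_I$ for all $k$, and define

$$N(x):=\tau\sum_{k=1}^I\int f_{k-1}(\xi)\,\tilde\phi_k(d(\xi^*,x))\,d\lambda_k(\xi).$$

Together with the constant, this is an FNN with at most $1+IPA(2s)^sD^I\le C_24^{sI}$ neurons. By (5) and (11),

$$\|f-N\|\le C_1e^{-I/(1600D)}+(3+\|\sigma\|)Ir_I\le C_3e^{-I/(1600D)}.$$

We take the largest $I$ with $C_24^{sI}\le n$ and use $D\le e2^s$ to obtain (10). If no such $I\ge1$ exists, the constant alone suffices after enlarging $C_0$. The stated dependence on $f$ is clear from the construction.

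For the last assertion, let $x_1,\dots,x_p$ be the nodes, and let $3\eta>0$ be smaller than all their mutual distances. Put $e_i(x):=\sigma(a(\eta-d(x_i,x)))$. As $a\to\infty$, the matrix $(e_i(x_j))$ tends to the identity, and $\sum_i|e_i|\le\|\sigma\|+o(1)$ uniformly on $X$. For large $a$, a linear combination of the $e_i$ therefore interpolates $f-N$ and has norm at most $(1+\|\sigma\|)\|f-N\|$. Adding it to $N$ completes the proof. □

## 3. The lower bound for FNNs with arbitrary activation function

The space in this section is a product of finite weighted sets. We call a finite set $G$, with a symmetric function $\rho:G\times G\to[1,R]$ and weights $w:G\to\mathbb R$, a *block of ratio $R$* if $\rho$ satisfies the triangle inequality, $\rho(u,u)=1$ for all $u$, and

$$\sum_{v\in G}w(v)\,g(\rho(u,v))=g(R) \tag{12}$$

for every $u\in G$ and every function $g$. Equivalently, the total weight is $1$ and every sphere of radius less than $R$ has weight $0$. The number $\rho(u,u)$ is the diameter of the piece that will later replace $u$. The *cost* of the block is $\kappa:=\sum|w(v)|$.

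The basic example, like the idea of forming products, is due to Davies [10]. Take $M\ge2$ hubs of weight $-1$ at mutual distance $1$. Give each hub $M$ leaves of weight $1$ at distance $1$ from it. Let all other distances between distinct points be $2$. After the weights are divided by $M^2-M$, this is a block of ratio $2$.

We also use substitution. Suppose that $(G,\rho,w)$ has all the properties of a block, except that $\rho(u,u)$ may exceed $1$. Replace each $u$ by a block of ratio $\rho(u,u)$, multiply the weights of this block by $w(u)$, and keep the distance $\rho(u,v)$ between points of different blocks. The triangle inequality persists because $\rho(u,u)\le2\rho(u,v)$. Applying (12) first in the small block and then in $G$ shows that the result is a block of ratio $R$.

In particular, we may double all distances in a block and then substitute Davies' block at every point. Starting from one point, we get blocks $G_i$, $i\ge0$, of ratio $2^i$. The block $G_i$ has $(M^2+M)^i$ points, and all its weights have modulus $(M^2-M)^{-i}$.

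These blocks use about $M^2$ times as many points for each doubling of the ratio, while their cost grows by a factor of about $1+2/M$. For the sharp exponent, this factor must be reduced to $1+O(M^{-2})$. The next proposition achieves this.

**Proposition 3.** *For every even $K\ge6$ there is a block of ratio $R=2^{K-1}$ with*

$$|G|\le R^{K+3},\qquad \kappa\le1+30K2^{-K},\qquad \max|w|\le R^{-K/2}.$$

**Proof.** Let $M:=2^{K/2}$ and $q:=M^2+M$. Consider a tree with levels $0,1,2,\dots$, in which every vertex has a parent on the next level and every vertex of level $j\ge1$ has $q$ children. Give level $j$ the height $h_j$, where $h_0=0$ and $h_j=2^{j-1}$ for $j\ge1$. The length of an edge is the difference of the heights of its endpoints.

Place one point of weight $1$ at each leaf. At each vertex $v$ of level $j\ge1$, place four points

$$y_v,\ z_v,\ z_v',\ p_v\qquad\text{with weights}\qquad -q^{j-1},\ q^{j-1},\ -q^{j-1},\ q^{j-1}.$$

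For points at different vertices, let $\rho$ be the tree distance, with two exceptions. If $v$ has level $j\ge1$, we add $h_j$ to

- the distance from $p_v$ to any point at a proper descendant of $v$;
- the distance from $p_v$ to $y_{v^+}$, where $v^+$ is the parent of $v$. This distance becomes $2h_j$.

A point at a leaf has distance $1$ from itself. Two points at the same vertex of level $j\ge1$, equal or not, have distance $h_j$, except that

$$\rho(y_v,z_v)=\rho(z_v,z_v)=h_j/2\qquad\text{if }j\ge2.$$

*The triangle inequality.* The function $\rho$ is at least $1$ and at least the tree distance. So we need only consider pairs for which it exceeds the tree distance, and the distance from a leaf to itself causes no difficulty.

Every distance from a point of level $j\ge1$ is at least $h_j/2$. This settles pairs at the same vertex. Every distance from $p_v$ is at least $h_j$. This settles the pair $p_v,y_{v^+}$, since $h_j+h_{j+1}/2=2h_j$.

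Finally, let $x$ lie at a proper descendant of $v$, and let $a$ be any point. If $a$ also lies at a proper descendant of $v$, then the extra length $h_j$ occurs in $\rho(p_v,a)$ as well. Otherwise $\rho(a,x)$ is at least the tree distance from $v$ to $x$, and $\rho(p_v,a)\ge h_j$. In both cases $\rho(p_v,x)\le\rho(p_v,a)+\rho(a,x)$.

*All spheres have weight zero.* Let $a$ lie at a vertex $v=v_j$ of level $j\ge0$, with ancestors $v_{j+1},v_{j+2},\dots$. We divide all points into groups of weight zero, each at a single distance from $a$.

(i) The $q^j$ leaves at or below $v$ are grouped with $y_{v_{j+1}}$. Their distance from $a$ is $1$ if $j=0$, is $2h_j$ if $a=p_v$, and is $h_j$ otherwise.

(ii) For $i>j$, the $q^i-q^{i-1}$ leaves below $v_i$ that are not at or below $v_{i-1}$ are grouped with $p_{v_i}$ and $y_{v_{i+1}}$. All have distance $2h_i-h_j$ from $a$. Their weight is $(q^i-q^{i-1})+q^{i-1}-q^i=0$.

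(iii) For $i>j$, the points $z_{v_i}$ and $z'_{v_i}$ form a group.

(iv) If $j\ge2$ and $a=z_v$, the points at $v$ form the groups $\{y_v,z_v\}$ and $\{z_v',p_v\}$.

(v) If $j\ge2$ and $a=y_v$, the points at $v$ and at its children $u$ form two groups. The first consists of $z_v$ and all $y_u,z_u,z_u'$. It lies at distance $h_j/2$ and has weight $q^{j-1}-q\cdot q^{j-2}=0$. The second consists of $y_v,z_v',p_v$ and all $p_u$. It lies at distance $h_j$ and has weight $-q^{j-1}+q\cdot q^{j-2}=0$.

(vi) At every remaining vertex, the four points have the same distance from $a$ and form a group.

*The block.* Keep only the points at or below one vertex of level $K$. They have total weight $q^K$, and they are at distance at least $h_{K+1}-h_K=R$ from all discarded points. Replace $\rho$ by $\min\{\rho,R\}$ and divide the weights by $q^K$. Then (12) holds.

A point of level $j\ge1$ has distance $2^i$ from itself, where $i\ge0$ and $j-2\le i\le j-1$. Substitute $G_i$ for it. Since $K\le M-1$, the cost of $G_i$ is at most $(1+\frac2{M-1})^K\le e^2$. There are $4q^{K-j}$ points of level $j$, so the resulting block satisfies

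$$|G|\le q^K+4Kq^{K-1}\le2q^K\le2^{K^2+K+1}\le R^{K+3},\qquad \kappa\le1+\frac{4e^2K}{q}\le1+30K2^{-K}.$$

Its weights have modulus $q^{-K}$ or $q^{j-1-K}(M^2-M)^{-i}$. Both are at most $M^{1-K}=R^{-K/2}$. □

For a block $G$ of ratio $R>1$, let $X_G$ be the set of sequences $x=(x_0,x_1,\dots)$ with $x_0=\pm1$ and $x_k\in G$ for $k\ge1$. If $x$ and $y$ first differ at index $k$, put

$$d(x,y):=1\quad(k=0),\qquad d(x,y):=R^{-k}\rho(x_k,y_k)\quad(k\ge1).$$

This defines a compact metric space of diameter $1$. The triangle inequality follows by looking at the first index at which three points do not all agree.

A cylinder $\Omega$ of depth $k$ is obtained by fixing $x_0,\dots,x_k$. There are $2|G|^k$ such cylinders, each of diameter at most $R^{-k}$. Hence $X_G$ has dimension at most $\ln|G|/\ln R$. Put

$$w(\Omega):=\frac{x_0}2\prod_{i=1}^kw(x_i),\qquad m(\Omega):=\kappa^{-k}|w(\Omega)|,\qquad f_G(x):=\frac{x_0}2.$$

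Then $w$ is finitely additive on cylinders, $m$ extends to a product probability measure, and $f_G\in\mathrm{Lip}(X_G)$.

The total variation of $w$ at depth $k$ is $\kappa^k$, which is unbounded when $\kappa>1$. We obtain a finite measure by refining only those cylinders that contain an anchor.

**Proposition 4.** *Suppose that $\max|w|\le\alpha$ on $G$ and $\kappa^2\alpha\le1/2$. Let $\theta:=\ln\kappa/\ln(1/\alpha)$. For every set $\Xi\subset X_G$ of at most $n$ points, there is a signed measure $\mu=\chi m$ with $\|\chi\|_{L^2(m)}\le2\kappa^2n^\theta$ such that:*

*(a) $\mu(\Omega)=w(\Omega)$ if the cylinder $\Omega$ has depth $0$ or its parent cylinder meets $\Xi$;*

*(b) $\int g(d(\xi,x))\,d\mu(x)=0$ for every $\xi\in\Xi$ and every bounded function $g$.*

**Proof.** For $x\notin\Xi$, let $\Omega(x)$ be the largest cylinder that contains $x$ and misses $\Xi$, and let $\beta(x)$ be its depth. Define

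$$\chi(x):=\kappa^{\beta(x)}\operatorname{sgn}w(\Omega(x)).$$

We have $m(\Xi)=0$ and $m\{\beta>k\}\le n\alpha^k$. With $k_0:=\lceil\ln n/\ln(1/\alpha)\rceil$, it follows that

$$\int\chi^2dm\le\kappa^{2k_0}+\sum_{k\ge k_0}\kappa^{2k+2}\alpha^{k-k_0}\le3\kappa^{2k_0+2}\le3\kappa^4n^{2\theta}.$$

If the cylinder in (a) misses $\Xi$, it is one of the $\Omega(x)$, and (a) holds by definition. Otherwise, for every large $k$, it is a disjoint union of finitely many $\Omega(x)$ and at most $n$ cylinders of depth $k$. The values of both $w$ and $\mu$ on the latter tend to zero as $k\to\infty$. This proves (a).

For (b), let $\Omega_k$ be the cylinder of depth $k$ containing $\xi$. The function $d(\xi,\cdot)$ takes countably many values, so no measurability question arises. By (a) and (12),

$$\int_{\Omega_{k-1}\setminus\Omega_k}g(d(\xi,x))\,d\mu(x)=w(\Omega_{k-1})\,g(R^{1-k})-w(\Omega_k)\,g(R^{-k}).$$

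Summing over $k\ge1$ gives $w(\Omega_0)g(1)$. The complement of $\Omega_0$ contributes $-w(\Omega_0)g(1)$. □

We can now prove that the exponent in Theorem 1 has the correct order. The result allows a different function at every anchor, so it covers the FNNs (1) for every locally bounded $\sigma$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $s\ge9$ there are a compact metric space $X$ of diameter $1$ and dimension at most $s$, a probability measure $m$ on $X$, and $f\in\mathrm{Lip}(X)$ such that*

$$\Big\|f-\sum_{j=1}^ng_j(d(\xi_j,\cdot))\Big\|_{L^2(m)}\ge\frac1{64}\,n^{-C/(s2^s)}$$

*for all $n\ge1$, all $\xi_j\in X$ and all bounded $g_j:[0,1]\to\mathbb R$. In particular, the same bound holds in the uniform norm, and (3) holds for every bounded sigmoidal $\sigma$.*

**Proof.** Let $K$ be the largest even integer not exceeding $s-3$. Take the block $G$ of Proposition 3, and put $X:=X_G$, $f:=f_G$ and $\alpha:=R^{-K/2}$. The dimension of $X$ is at most $K+3\le s$. Also $\kappa\le4$ and $\alpha\le2^{-15}$, so Proposition 4 applies to $\Xi=\{\xi_1,\dots,\xi_n\}$. Since $K>s-5$,

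$$\theta\le\frac{30K2^{-K}}{\frac12K(K-1)\ln2}\le\frac C{s2^s}.$$

Write $F:=\sum_jg_j(d(\xi_j,\cdot))$. By (a), $\int f\,d\mu=1/2$, and by (b), $\int F\,d\mu=0$. The Cauchy–Schwarz inequality gives

$$\frac12=\int(f-F)\chi\,dm\le2\kappa^2n^\theta\,\|f-F\|_{L^2(m)}. \tag{13}$$

This is the required bound. Together with Theorem 1 it yields (3). □

The target in Theorem 2 is very simple. It takes two values, on two sets whose distance equals the diameter of the space.

## 4. The lower bound in geodesic spaces

The spaces $X_G$ are totally disconnected. We now show that the doubly exponential cost also occurs in a geodesic space, that is, a space in which any two points are joined by a path whose length is their distance. The difficulty is that each added point is a new possible anchor.

Let $M\ge4$. Before normalizing Davies' block, add four copies of one hub, with weights $1,1,-1,-1$. Put them at distance $1$ from each other, from all hubs, and from the leaves of the copied hub, and at distance $2$ from the other leaves. The four copies always lie on the same sphere. After normalization we therefore have a block $G$ of ratio $2$ with

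$$|w|\equiv\alpha:=\frac1{M^2-M},\qquad \kappa=\frac{M^2+M+4}{M^2-M}\le1+\frac4M. \tag{14}$$

Call a subset of $G$ a *null clique* if it has weight zero and all its distances equal $1$. Any two distinct points at distance $1$ lie in a null clique with at most four elements. If their signs are opposite, take the pair itself. If their signs agree, add the two copies of the other sign. Choose one such clique for each pair, and let $\mathcal Q$ be the resulting family. It covers $G$, and

$$|\mathcal Q|\le M^2+4M+\binom{M+4}2\le4M^2.$$

We attach a tree to $X_G$, in the spirit of the hyperbolic fillings of [17]. Its vertices of generation $k$ are the chains

$$X_G=Q_0\supset Q_1\supset\dots\supset Q_k,\qquad Q_i=\{x\in\Omega_{i-1}:x_i\in S_i\},$$

where $\Omega_{i-1}\subset Q_{i-1}$ is a cylinder of depth $i-1$ and $S_i\in\mathcal Q$. Note that $Q_k$ has diameter at most $2^{-k}$. Each chain is joined to its extensions by one step. Generation $k$ has height $2^{-k-1}$, and each edge is a segment whose length is the difference of heights.

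Let $(T,d_T)$ be the completion of this metric tree. Each end $e$ of $T$ is an infinite chain, which shrinks to a point $\pi(e)\in X_G$. The ends below a vertex $Q_k$ are mapped onto $Q_k$. The map $\pi$ is $1$-Lipschitz, because two ends that separate at generation $k$ have distance $2^{-k}$. Hence

$$d(p,p'):=\min\Big\{d_T(p,p'),\ \min_{e,e'}\big(d_T(p,e)+d(\pi(e),\pi(e'))+d_T(e',p')\big)\Big\} \tag{15}$$

is a pseudometric on $T$ that equals $d(\pi(e),\pi(e'))$ on pairs of ends. Let $Y$ be the associated metric space. It contains $X_G$ isometrically.

**Proposition 5.** *The space $Y$ is compact and geodesic, has diameter $1$, and has dimension at most $\log_2(16M^2)$. For every $p\in Y\setminus X_G$ there are a chain $Q_0\supset\dots\supset Q_k$ and a point $\xi\in Q_k$ such that every nonempty set $B(p,r)\cap X_G$ is either one of the $Q_i$ or a ball of $X_G$ centered at $\xi$.*

**Proof.** Each vertex of $T$ has at most $16M^2$ children, so $T$ is covered by $O((16M^2)^k)$ sets of diameter $2^{-k}$. It is compact and has diameter $1$. Since $Y$ is a $1$-Lipschitz image of $T$ and contains $X_G$, the assertions on compactness, diameter and dimension follow.

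Suppose that $x,x'\in X_G$ have distance $2^{-k}$, where $k\ge1$. They agree up to index $k-1$, and $x_k,x_k'$ lie in a common member of $\mathcal Q$. Thus $x$ and $x'$ lie in a common $Q_k$; this is also true for $k=0$. They are therefore the images of two ends at tree distance at most $2^{-k}$. So the middle term in (15) is the length of a path in $Y$, and $Y$ is geodesic.

Let $p\in Y\setminus X_G$ have height $t$. If $p$ is the root, it has distance $1/2$ from all of $X_G$, and there is nothing to prove. Otherwise $p$ lies at or directly above a vertex $Q_0\supset\dots\supset Q_k$, with $k\ge1$ and $2^{-k-1}\le t<2^{-k}$. Fix $\xi\in Q_k$. Sorting the ends by the generation at which they leave this chain gives, for $x\in X_G$,

$$d(p,x)=\min_{0\le i\le k}\big(\ell_i+d(Q_i,x)\big),\qquad \ell_k:=t,\quad \ell_i:=2^{-i}-t\quad(i<k).$$

Thus $B(p,r)\cap X_G$ is the union of the sets $U_i:=\{x\in X_G:d(Q_i,x)\le r-\ell_i\}$.

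Let $i$ be the least index with $\ell_i\le r$. If $i=0$, the union is $Q_0$. Otherwise $r<\ell_{i-1}$, so $r-\ell_i<2^{-i}$ and $U_i=Q_i$.

For $l>i$, the set $Q_l$ lies in the cylinder $\Omega_i\subset Q_i$ of depth $i$ that contains $\xi$, and $r-\ell_l<2^{1-i}$. If $r-\ell_l<2^{-i}$, then $U_l\subset\Omega_i$. Otherwise $U_l$ is the ball $B(\xi,2^{-i})$ of $X_G$, and this ball contains $Q_i$. The union is therefore $Q_i$ or this ball. □

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $s\ge9$ there are a compact geodesic space $Y$ of diameter $1$ and dimension at most $s$, and $f\in\mathrm{Lip}(Y)$, such that*

$$\Big\|f-\sum_{j=1}^ng_j(d(p_j,\cdot))\Big\|\ge\frac1{16}\,n^{-C/(s2^{s/2})}$$

*for all $n\ge1$, all $p_j\in Y$ and all bounded $g_j:[0,1]\to\mathbb R$.*

**Proof.** Take $M:=\lfloor2^{s/2-2}\rfloor$, and extend $f_G$ to a function $f\in\mathrm{Lip}(Y)$. Put $\xi_j:=p_j$ if $p_j\in X_G$. Otherwise let $\xi_j$ be the point given by Proposition 5. By (14), $\kappa\le2$ and $\kappa^2\alpha\le1/2$. Let $\mu$ be the measure of Proposition 4 for these points.

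By (b), $\mu$ vanishes on $X_G$ and on every ball centered at some $\xi_j$. By (a), it vanishes on every set $Q_i$, $i\ge1$, in the chain of $p_j$, because $\xi_j\in\Omega_{i-1}$ and $S_i$ has weight zero. Thus $\mu$ vanishes on all balls centered at $p_j$, and hence annihilates $g_j(d(p_j,\cdot))$. The theorem follows from (13), since

$$\theta\le\frac{4}{M\ln M}\le\frac{C}{s2^{s/2}}.\qquad\square$$

By Theorems 1 and 3, the worst-case exponent for geodesic spaces lies between $c/(s2^s)$ and $C/(s2^{s/2})$. We have not determined its exact order.

## 5. Approximation by FNNs with two hidden layers

The approximate interpolation FNN of [7] has differences of consecutive sample values as its coefficients. The same telescoping form recovers the Euclidean exponent when it is used in a second hidden layer. The argument is elementary, and we include it for comparison with Theorems 2 and 3.

Given $r>0$, choose $\xi_1,\dots,\xi_p\in X$ so that the balls $B(\xi_k,r)$ cover $X$. Define

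$$u_k(x):=\sigma\big(a(\tfrac32r-d(\xi_k,x))\big),\qquad v_k(x):=\sigma\big(b(u_1(x)+\dots+u_k(x)-\tfrac12)\big),$$

$$N_2(x):=\sum_{k=1}^{p-1}\big(f(\xi_k)-f(\xi_{k+1})\big)v_k(x)+f(\xi_p)v_p(x).$$

This FNN has two hidden layers, each with $p$ neurons.

**Theorem 4.** *Let $X$ satisfy (2), and let $\sigma$ be a continuous nondecreasing sigmoidal function. For every $n\ge2A$ and $f\in\mathrm{Lip}(X)$ there is an FNN $N_2$ with two hidden layers and at most $n$ neurons such that*

$$\|f-N_2\|\le3(2A/n)^{1/s}.$$

**Proof.** Take $r:=(2A/n)^{1/s}$, so that we can choose $p\le n/2$. With $v_0:=0$ we have

$$N_2=\sum_{k=1}^pf(\xi_k)(v_k-v_{k-1}),\qquad 0=v_0\le v_1\le\dots\le v_p\le1.$$

Given $\varepsilon>0$, choose $b>0$ with $\sigma(b/4)>1-\varepsilon$ and $\sigma(-b/4)<\varepsilon$. As $a\to\infty$, the function $u_k$ tends uniformly to $1$ on $B(\xi_k,r)$ and to $0$ outside $B(\xi_k,2r)$. The function $\sigma$ is uniformly continuous. For large $a$ we therefore have $v_p>1-\varepsilon$ on $X$, and $v_k-v_{k-1}<\varepsilon$ outside $B(\xi_k,2r)$. Hence

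$$|N_2(x)-f(x)|\le\sum_{k=1}^pd(\xi_k,x)\big(v_k(x)-v_{k-1}(x)\big)+\varepsilon\|f\|\le2r+\varepsilon(p+\|f\|).$$

For small $\varepsilon$ this is at most $3r$. □
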